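# The Strategic Robustness of Stochastic Bandits without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Parkes and Xu showed that UCB is robust to arms that inflate their own rewards under a budget, and that spending the whole budget at once is a dominant strategy. Their equilibrium proof uses the horizon $T$ in the index. This makes UCB a *rating rule*, which scores each arm from its own record. No arm can then affect the order in which two others are served, a property known as independence of irrelevant alternatives (IIA). We ask which guarantees survive without a horizon. The dominant strategy fails for the usual $\ln t$ version of UCB, but another horizon-free version keeps it, with regret $O(B+K\ln T)$ for $K$ arms of total budget $B$. IIA is costly, and we determine its cost. Let $\Pi(T)=\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots$. For $K\ge3$, the optimal worst-case regret rate of a horizon-free IIA algorithm is $T\ln K/\Pi(T)$ if no randomness is shared across arms, and $T(\ln K/\Pi(T))^2$ otherwise. On fixed instances the optimal rates are *fractional iterates of the logarithm*, whose orders are attainable exactly when they sum to at most one along every increasing chain of means. These rates are achieved by rating rules that keep the dominant strategy and have additional regret linear in $B$.

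## 1 Introduction

Online platforms use bandit algorithms to decide which seller to show, and sellers respond by buying good feedback with discounts. Feng, Parkes and Xu (2020) model this as a game between a *principal*, who runs the algorithm, and *arms*, each of which can alter its own rewards under a budget and wants to be pulled often. For UCB they prove regret $O(B+K\ln T)$ under arbitrary manipulation. They also show that *Lump Sum Investing* (LSI), which spends the entire budget at the first opportunity, is a dominant strategy.

Their proof of dominance has two steps. First, no arm can change the order in which the other arms are pulled (their Lemma B.2). Second, and as a consequence, an arm never loses pulls by spending earlier (their Lemma B.3). The first step holds because their index,
$$\text{average reward}+3\sigma\sqrt{\ln T/n},$$
depends only on the arm's own record once the horizon $T$ is fixed. A footnote observes that the version with $\ln t$ in place of $\ln T$ is less convenient for equilibrium analysis. Since a platform has no closing date, we ask:

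> *Which of the strategic guarantees of UCB can a principal offer without knowing the horizon, and how much regret does each one cost?*

Consider a review site that promises to compute each restaurant's rating from that restaurant's reviews alone, and to recommend the top-rated one. Under this promise, a third restaurant's discounts can never decide which of two competitors is served first. UCB keeps the promise if the site knows how many users it will ever have. We want to know how well the site can learn if the promise must hold forever.

### 1.1 Our Results and Implications

**Results.** Without a horizon, the two steps of the proof have very different costs.

Dominance is free. It fails for the $\ln t$ version of UCB, where LSI can be worse than doing nothing by an arbitrary factor (Proposition 3.1). However, a horizon-free algorithm that we call Replay-UCB makes LSI dominant for all horizons at once, and it keeps the regret bound of Feng et al. up to constants (Theorem 3.2).

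Independence of irrelevant alternatives is expensive. For $K\ge3$ and means in $[0,1]$, we determine its cost in two senses.

1. *In the worst case*, the optimal rate is $T\ln K/\Pi(T)$ for deterministic algorithms and for those that randomize separately for each arm. Sharing one random number across the arms improves the optimal rate to $T(\ln K/\Pi(T))^2$. The upper and lower bounds match up to absolute constants (Theorems 4.1, 4.3 and 4.4).
2. *On fixed instances*, the right scale is $\ln^{[a]}T$, the $a$-th iterate of the logarithm. For $0<a<1$ it grows faster than every power of $\ln T$ and slower than every power of $T$. Suppose we ask for order $a(x,y)$ whenever the two largest means are $x<y$. This is possible if and only if $\sum_l a(x_{l-1},x_l)\le1$ for every chain $x_0<\dots<x_m$ (Theorem 4.5).

One simple rule achieves both the rate $T\ln K/\Pi(T)$ and the orders $a(x,y)=y-x$. It rates an arm by a slightly optimistic average reward, minus $\log^*$ of its number of pulls. LSI is dominant under this rule, and manipulation adds only $B$ to its worst-case bound.

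**Implications.** A platform that rates sellers by their own records can have regret $O(B)+T^{o(1)}$ on every instance. It cannot have worst-case regret $O(T/\ln^{2+\epsilon}T)$, even with honest sellers, although $\sqrt T$ is achievable with a known horizon up to logarithmic factors. If the platform only wants its sellers to have a dominant strategy, it loses just a constant factor.

The results on IIA are asymptotic. The upper bounds hold for all large $T$ and the lower bounds for infinitely many $T$. The lower bounds compare horizons that are at least exponentially far apart, so they concern a commitment that lasts indefinitely.

### 1.2 Additional Related Work

The closest result is due to Gore and Kalyanakrishnan (2026), in a model without manipulation. They show that an index which depends only on an arm's own history, and is recomputed only when that arm is pulled, cannot have polylogarithmic regret on all instances. Their argument places a two-armed instance among the suboptimal arms of a three-armed one, where it runs on an exponentially slower clock. Our lower bounds rest on a many-step form of the same obstruction. In our notation, their result excludes $a\equiv1$ for rating rules. We characterize all attainable continuous $a$ for all IIA algorithms, and in particular we exclude every positive constant. To our knowledge, this characterization and the two worst-case rates are new.

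The familiar horizon-free rating rules can stop learning altogether. This is known for the Gittins index (Rothschild, 1974; Brezzi and Lai, 2000) and for the greedy algorithm (Banihashem et al., 2023).

Babaioff, Kleinberg and Slivkins (2015) use reward stacks and an IIA property to show that fixed-horizon UCB is monotone in bids. Esmaeili, Shin and Slivkins (2023) use monotonicity of UCB to incentivize effort. Replay-UCB combines the doubling trick (see Besson and Kaufmann, 2018) with the idea of feeding stored rewards to a simulated algorithm (Joulani et al., 2013; Banerjee et al., 2022). What we add there is a combination that preserves monotonicity.

## 2 The Model: Strategic Bandits without a Horizon

There are $K$ arms. The true rewards $X_{i,1},X_{i,2},\dots$ from successive pulls of arm $i$ are i.i.d. and $\sigma$-sub-Gaussian with mean $\mu_i\in[0,1]$, and they are independent across arms. The best arm $i^*$ is unique, and $\Delta_i=\mu_{i^*}-\mu_i$. We write $\widehat\mu_{i,n}$ for the average of the first $n$ true rewards of arm $i$, and $n_i(T)$ for its number of pulls in the first $T$ rounds. The regret is $R(T)=\sum_i\Delta_i n_i(T)$.

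At its $n$-th pull, arm $i$ displays $Y_{i,n}=X_{i,n}+\alpha_{i,n}$, subject to $\sum_n|\alpha_{i,n}|\le B_i$. We call $Y_i=(Y_{i,n})_n$ its *stack*, and we write $S_{i,n}=Y_{i,1}+\dots+Y_{i,n}$ and $B=\sum_{i\ne i^*}B_i$.

Our regret upper bounds allow arbitrary adaptive manipulation, provided the running total $\sum_{k\le n}\alpha_{i^*,k}$ of the best arm is never negative. This covers LSI, as well as the convention $B_{i^*}=0$ of Feng et al. Our regret lower bounds use only *honest Gaussian instances*, which have $N(\mu_i,1)$ rewards and no manipulation.

A *horizon-free principal* chooses an infinite sequence of pulls. Each choice is a measurable function of the rewards displayed so far, a *public coin* $\omega$, and *private coins* $\xi_1,\dots,\xi_K$. The coins are arbitrary random variables, independent of each other and of the true rewards. We call $Z_i=(\xi_i,Y_i)$ the *record* of arm $i$.

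**Rating rules.** A rating rule gives arm $i$, after $n$ pulls, a score $s_i(n)\in(-\infty,\infty]$ that depends only on $\omega$, $\xi_i$ and $Y_{i,1},\dots,Y_{i,n}$. It pulls the arm with the highest score and breaks ties toward the smaller index. For example, $\mathrm{UCB}_H$ denotes the rule with score $S_{i,n}/n+3\sigma\sqrt{\ln H/n}$. In this rule and in those we construct, $s_i(0)=\infty$.

The class also includes rules that pull each arm with probability proportional to a positive weight $w_i(n)$ computed from its own rewards. To see this, take $s_i(n)=-\sum_{k\le n}E_{i,k}/w_i(k)$ with private standard exponential variables $E_{i,k}$ (Athreya and Karlin, 1968).

### 2.1 Solution Concepts

As in the coupling argument of Feng et al., a *strategy* chooses an arm's manipulations from its own sequence of rewards and manipulations, without reference to calendar time. It therefore turns the arm's true rewards into a stack, whatever the other arms do. LSI spends all remaining budget at the next pull. It is *dominant* if it maximizes $\mathbb E[n_i(T)]$ for every $T$, after every history, against all strategies of the other arms.

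**Definition 2.1.** A principal is *monotone* if, with the coins and the other stacks fixed, weakly raising all the partial sums $S_{i,n}$ never decreases $n_i(T)$, for any $i$ and $T$.

After any history, LSI maximizes all future partial sums simultaneously. Hence LSI is dominant under every monotone principal, and all arms playing it is a subgame perfect equilibrium.

**Definition 2.2.** A principal is *IIA* if for each pair $i\neq j$ there is a measurable map $O_{ij}(\omega,Z_i,Z_j)\in\{i,j\}^{\mathbb N}$ with the following property. The sequence of pulls, with all other arms deleted, is always a finite or infinite initial segment of $O_{ij}$. The principal *has no public coin* if $\omega$ is constant.

The next lemma extends Lemmas B.2 and B.3 of Feng et al. to rating rules. It is proved in Appendix A.

**Lemma 2.3.** *Every rating rule is IIA. If, for each $n$ and each value of the coins, $s_i(n)$ is a nondecreasing function of $S_{i,n}$, then the rule is monotone. In that case, raising the partial sums of arm $i$ also never increases $n_j(T)$ for $j\ne i$.*

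## 3 Dominance of LSI Does Not Need a Horizon

We first show that the standard way to remove the horizon destroys the dominant strategy, and then give a way that preserves it. Complete proofs are in Appendix B.

### 3.1 Failure of Dominance for the Standard UCB Principal

**Proposition 3.1.** *Suppose the principal uses the index $S_{i,n}/n+3\sigma\sqrt{\ln t/n}$ in round $t$. For every $M\ge3$ there are a three-armed instance, budgets, a horizon, and strategies for arms 2 and 3, such that arm 1 receives $2$ pulls under LSI and $M$ pulls if it spends nothing.*

The reason is that the ranking of arms 2 and 3 changes with $t$. By buying one early pull, arm 1 advances the clock and hands the next round to the more dangerous competitor.

### 3.2 Equilibrium and Regret Upper Bound for the Replay-UCB Principal

**Replay-UCB** stores every displayed reward. In epoch $e=1,2,\dots$, it simulates $2^e$ steps of $\mathrm{UCB}_{2^e}$ from scratch. When the simulation asks for the $n$-th reward of arm $i$, it receives the stored $Y_{i,n}$ if this exists. Otherwise the principal really pulls arm $i$, stores the reward, and passes it on.

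**Theorem 3.2.** *Replay-UCB is monotone, so LSI is dominant. For every $T$ and any manipulation,*
$$\mathbb E[R(T)]\le\sum_{i\ne i^*}\Big(2B_i+\frac{36\sigma^2\ln(2T)}{\Delta_i}+2\Delta_i\Big).$$

*Proof sketch.* An arm's real number of pulls is the maximum of its simulated numbers over the epochs, so its budget is charged only once. Epochs end after a fixed number of simulated steps, so no arm can move their boundaries. Monotonicity then passes from each simulation to the maximum, and from there to real time.

## 4 The Robustness of Horizon-Free Rating Rules

We now require IIA. Our rules use the generalized logarithm of Clenshaw and Olver (1984), a continuous version of $\log^*$:
$$A(x)=x\quad(x\le1),\qquad A(x)=1+A(\ln x)\quad(x>1).$$
This is an increasing bijection of $\mathbb R$. It defines the fractional iterates
$$\ln^{[a]}x=A^{-1}(A(x)-a),\qquad \exp^{[a]}x=A^{-1}(A(x)+a).$$
For example, applying $\ln^{[1/2]}$ twice to $x\geq1$ gives $\ln x$. We also define $\Pi(x)=1$ on $[1,e]$ and $\Pi(x)=\ln x\cdot\Pi(\ln x)$ for $x>e$. Then $A'(x)=1/(x\Pi(x))$ for $x\ge1$. Complete proofs for this section are in Appendix C.

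### 4.1 Regret Upper Bounds for the Log\*-Greedy Principal

Let $u_i(n)$ be $S_{i,n}/n+n^{-1/4}$, clipped to $[0,1]$. **Log\*-Greedy** is the rating rule
$$s_i(n)=u_i(n)-A(n).$$
It does not use $T$, $\sigma$ or the budgets. By Lemma 2.3, it is IIA and LSI is dominant. The same holds for the two variants below.

**Theorem 4.1.** *For any manipulation, Log\*-Greedy satisfies*
$$\mathbb E[R(T)]\le B+(\ln K+o(1))\,\frac{T}{\Pi(T)},$$
*where the $o(1)$ term tends to zero at a rate depending only on $K$ and $\sigma$.*

Ignoring noise and manipulation, the rule equalizes scores, so $A(n_i)\approx A(T)-\Delta_i$. A suboptimal arm therefore receives about $\ln^{[\Delta_i]}T$ pulls. This is a constant fraction of $T$ only if $\Delta_i$ is of order at most $1/\Pi(T)$. Clipping ensures that when some arm has $n$ pulls, the best arm has at least about $\ln n$, which is enough to correct early bad luck.

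For fixed instances it is useful to allow a change of scale. Given a nondecreasing $F:[0,1]\to[0,1]$, the **$F$-rule** has score $F(u_i(n))-A(n)$.

**Theorem 4.2.** *Let $\mu_i<z<\mu_{i^*}$ and $0<\varepsilon<z-\mu_i$, and suppose that $a=F(\mu_{i^*})-F(z)>0$. For any manipulation, the $F$-rule satisfies*
$$\mathbb E[n_i(T)]\le\max\{B_i/\varepsilon,\ \ln^{[a]}T\}+C,$$
*where $C$ depends only on $\sigma$, $a$ and $z-\mu_i-\varepsilon$.*

For Log\*-Greedy, the choice $z=\mu_i+2\Delta_i/3$ and $\varepsilon=\Delta_i/2$ gives
$$\mathbb E[R(T)]\le2B+\sum_{i\ne i^*}\ln^{[\Delta_i/3]}T+O(1)=2B+T^{o(1)}.$$
With honest arms, $\Delta_i/3$ can be replaced by any order below $\Delta_i$.

### 4.2 Regret Upper Bound for the Tiered Principal

Let the public coin $U$ be uniform on $[0,1]$. The **tiered rule** has score
$$s_i(n)=2\big\lfloor u_i(n)-2A(n)+U\big\rfloor+u_i(n).$$
We call the value of the floor the arm's *tier*. Arms are ranked first by tier and then by $u_i(n)$.

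**Theorem 4.3.** *For any manipulation, and with $o(1)$ as in Theorem 4.1, the tiered rule satisfies*
$$\mathbb E[R(T)]\le B+\big(2(1+\ln K)^2+o(1)\big)\frac{T}{\Pi(T)^2}.$$

Within a tier the rule is greedy, so weaker arms catch up only when the best arm drops a tier. Such an episode costs about $T/\Pi(T)$. The random offset makes the probability that one occurs within a constant factor of time $T$ about $1/\Pi(T)$.

### 4.3 Tightness of the Regret Bounds

The lower bounds apply to every IIA principal. It need not be a rating rule, be monotone, or treat the arms symmetrically. Let $R^*(T)$ be the supremum of $\mathbb E[R(T)]$ over honest Gaussian instances.

**Theorem 4.4 (Worst-case lower bound).** *Let $K\ge3$. Every horizon-free IIA principal satisfies*
$$\limsup_{T\to\infty}\frac{R^*(T)}{T\,(\ln K/\Pi(T))^k}\ge\frac1{400}$$
*with $k=2$. If it has no public coin, the same holds with $k=1$.*

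For fixed instances, let $a(x,y)>0$ be continuous on $\{0\le x<y\le1\}$. We call $a$ *attainable* if some horizon-free IIA principal has the following property. On each honest Gaussian instance whose two largest means are $x<y$, its expected regret is $O(\ln^{[a']}T)$ for every $0<a'<a(x,y)$. The implied constant may depend on the instance and on $a'$.

**Theorem 4.5 (Characterization).** *Let $K\ge3$. The function $a$ is attainable if and only if*
$$\sum_{l=1}^m a(x_{l-1},x_l)\le1\qquad\text{for all }0\le x_0<\dots<x_m\le1.\tag{1}$$
*When (1) holds, $a$ is attained by an $F$-rule.*

The orders $y-x$ of Log\*-Greedy are therefore Pareto optimal. Improving one of them without worsening another would violate (1) along the chain through $0,x,y,1$.

Both lower bounds use arm 1, with mean $0$, as a common reference. Fix an integer $n_0$. For $b\ge2$, give arm $b$ an honest Gaussian record of mean $x$, and let $N_b^x\in\{0,1,\dots,\infty\}$ be the number of $b$'s before the $n_0$-th $1$ in $O_{1b}$. By IIA, this is arm $b$'s number of pulls when arm 1 receives its $n_0$-th pull, *whatever the remaining arms are*. Put
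$$q(x,n)=\max_{b\ge2}\mathbb P(N_b^x<n),\qquad Q(x,n)=\max_{b\ge2}\mathbb P(N_b^x<n\mid Z_1).$$
For $c\ge2$, let $\nu_c(x,y)$ be the honest Gaussian instance in which arm 1 has mean $0$, arm $c$ has mean $y$, and the others have mean $x$. Let $\bar R(T;x,y)$ be the largest expected regret on these $K-1$ instances.

**Lemma 4.6.** *Let $K\ge3$, and let the principal be IIA with expected regret $o(T)$ on every honest Gaussian instance. Let $0\le x<y<1$, let $n\ge Kn'$ be positive integers, and set*
$$\epsilon=\frac{\bar R(2n;x,y)}{(K-2)(y-x)\,n'}.$$
*Then $q(y,n)\le q(x,n')+\epsilon$. Without a public coin, also $(1-Q(x,n'))\,Q(y,n)\le\epsilon$ almost surely.*

Thus low regret forces $N_b^x$ to grow quickly with $x$, and this growth compounds along a chain of means. On the other hand, $N_b^x$ cannot be too large, because $n_0$ samples cannot rule out that arm 1 is the best arm. Each lower bound compares these two constraints. With a public coin the errors $\epsilon$ add up along the chain, and without one they do not. This accounts for the two exponents in Theorem 4.4.

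# Appendix

## A Useful Facts and Inequalities

**Fact A.1.**

1. For $1\le x\le y$, we have $\dfrac{\ln(y/x)}{\Pi(y)}\le A(y)-A(x)\le\dfrac{\ln(y/x)}{\Pi(x)}$.
2. For $e\le x\le y$, we have $\Pi(y)/\Pi(x)\le(\ln y/\ln x)^2$. Also $\ln y\le\Pi(y)\le\ln^2y$.
3. For fixed $a,p>0$ and all large $x$, we have $\ln^{[a]}x\le x^p\le\exp^{[a]}x$.

*Proof.* For part 1, integrate $A'$ and use that $\Pi$ is nondecreasing.

For part 2, we first check that $\Pi(x)/x$ is nonincreasing. It equals $1/x$ on $[1,e]$ and $(\ln x)/x$ on $[e,e^e]$. Beyond $e^e$ it is the product of $(\ln^2x)/x$, which is decreasing there, and $\Pi(\ln x)/\ln x$. Induction over the intervals between successive towers of $e$ completes the check. Hence
$$\frac{\Pi(y)}{\Pi(x)}=\frac{\ln y}{\ln x}\cdot\frac{\Pi(\ln y)}{\Pi(\ln x)}\le\Big(\frac{\ln y}{\ln x}\Big)^2.$$
Taking $x=e$ gives $\Pi(y)\le\ln^2y$, and $\Pi(y)\ge\ln y$ holds by definition.

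For part 3, part 1 gives $A(x^p)-A(x)=A(p\ln x)-A(\ln x)\to0$. ∎

**Fact A.2.** For every arm $j$, each of $\mathbb P(\widehat\mu_{j,n}-\mu_j\ge r)$ and $\mathbb P(\widehat\mu_{j,n}-\mu_j\le-r)$ is at most $e^{-nr^2/2\sigma^2}$ for $r>0$. Let $G_j$ be the least integer $g\ge1$ such that $|\widehat\mu_{j,n}-\mu_j|\le n^{-1/4}$ for all $n\ge g$. A union bound gives, for $g\ge1$,
$$\mathbb P(G_j>g)\le\sum_{n\ge\lfloor g\rfloor}2e^{-\sqrt n/2\sigma^2}\le C_\sigma e^{-\sqrt g/4\sigma^2}.$$

**Proof of Lemma 2.3.** Whenever $i$ or $j$ is pulled, it is the higher-ranked of the two. So we can take $O_{ij}$ to be the run of the rule on these two arms alone.

For monotonicity we use running minima, as in the prevailing-charge argument of Weber (1992). Let $V_i(m)=\min_{0\le k<m}s_i(k)$, and let $\succ$ compare values of different arms with the rule's tie-breaking.

Suppose that $V_i(m)\succ V_j(n)$ and that the $n$-th pull of $j$ occurs. At or before that pull, $j$ was selected while holding the score $V_j(n)$. Arm $i$ ranked lower at that moment, so it already had at least $m$ pulls. Thus the pulls of different arms occur in decreasing order of $V$. The $m$-th pull of $i$ therefore occurs in round
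$$m+\sum_{j\ne i}\#\{n\ge1:V_j(n)\succ V_i(m)\},$$
where an infinite value means that it never occurs. Raising the partial sums of $i$ weakly raises each $V_i(m)$ and leaves the other arms' values unchanged. So each pull of $i$ comes no later, and each pull of another arm comes no earlier. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Proposition 3.1

Let the true rewards of the three arms be the constants $1,0,0$. Put
$$w_t=3\sigma\sqrt{\ln t},\quad t_0=2M+3,\quad w=w_{t_0+1},\quad \bar w=\tfrac12(w_{t_0}+w_{t_0+1}),\quad z=1+6w,$$
and let $B_1=7w$. Choose an integer $N>M+1$ with $w_N\big((M-1)^{-1/2}-M^{-1/2}\big)>z$. Let $T=N+2M$ and $\Lambda>1+7w+w_T$.

Arms 2 and 3 display the following averages after $n\le T$ pulls, which requires only finite budgets.

- Arm 2 displays $z-\bar w/\sqrt{M+1}$ at $n=M+1$. Otherwise it displays $\Lambda$ for $n<N$ and $-\Lambda$ for $n\ge N$.
- Arm 3 displays $z-\bar w/\sqrt M$ at $n=M$, and $\Lambda$ otherwise.

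After each arm has been pulled once, an arm with average $\Lambda$ beats any arm with a different average. So the pull counts before round $t_0$ are $(1,M+1,M)$ under both strategies of arm 1. At these counts, arms 2 and 3 have indices
$$z+\frac{w_t-\bar w}{\sqrt{M+1}}\qquad\text{and}\qquad z+\frac{w_t-\bar w}{\sqrt M}.$$
Arm 2 is ahead at $t=t_0$, and arm 3 is ahead at $t=t_0+1$. In these two rounds both indices are within $w/2$ of $z$.

Under LSI, arm 1 has index at least $z+w$ in round $t_0$, so it is pulled. Its index in the next round is at most $1+3.5w+w<z-w/2$. Arm 3 is then pulled, and it takes all remaining rounds. Hence $n_1(T)=2$.

If arm 1 spends nothing, its index in round $t_0$ is at most $1+w$. Arm 2 is pulled, and it continues until it has $N$ pulls, after which it ranks last. While arm 1 has fewer than $M$ pulls, its index is now at least $w_t/\sqrt{M-1}>z+w_t/\sqrt M$, which exceeds that of arm 3. So arm 1 takes the last $M-1$ rounds, and $n_1(T)=M$. ∎

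### B.2 Proof of Theorem 3.2

**Monotonicity.** Number the simulated steps $\tau=1,2,\dots$ across all epochs. The epoch of step $\tau$ and its position within that epoch do not depend on the stacks. Let $M_j(\tau)$ be the number of real pulls of arm $j$ after step $\tau$. It equals the largest simulated count that $j$ has reached so far in any epoch.

Raise the partial sums of arm $i$, and mark the new quantities with primes. Applying Lemma 2.3 within each epoch gives, for all $\tau$,
$$M_i'(\tau)\ge M_i(\tau),\qquad M_j'(\tau)\le M_j(\tau)\quad(j\ne i).$$
Suppose the $m$-th real pull of $i$ originally occurs at step $\tau$. It now occurs at some step $\tau'\le\tau$, in real round
$$m+\sum_{j\ne i}M_j'(\tau')\le m+\sum_{j\ne i}M_j'(\tau)\le m+\sum_{j\ne i}M_j(\tau).$$
The last expression is its original real round. This proves monotonicity.

**Regret.** A completed epoch $e$ has read $2^e$ distinct rewards. So the first $T$ real pulls occur in epochs of length $H\le2T$.

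Fix such an epoch and an arm $i\ne i^*$, and let $r_n=3\sigma\sqrt{\ln H/n}$. By Fact A.2, except with probability $2H^{-7/2}$, we have $\widehat\mu_{i,n}\le\mu_i+r_n$ and $\widehat\mu_{i^*,n}\ge\mu_{i^*}-r_n$ for all $n\le H$. On this event the index of $i^*$ is always at least $\mu_{i^*}$. If the simulation selects $i$ at count $n\ge1$, then $\Delta_i\le B_i/n+2r_n$, and so
$$n\Delta_i\le B_i+6\sigma\sqrt{n\ln H}\le B_i+\frac{n\Delta_i}2+\frac{18\sigma^2\ln H}{\Delta_i}.$$
Off this event the simulated count is at most $H$. Since $n_i(T)$ is at most the largest simulated count in these epochs,
$$\mathbb E[n_i(T)]\le1+\frac{2B_i}{\Delta_i}+\frac{36\sigma^2\ln(2T)}{\Delta_i^2}+\sum_{e\ge1}2\cdot2^{-5e/2}.$$
The last sum is less than $1$. Multiply by $\Delta_i$ and sum over $i$. ∎

## C Omitted Proofs in Section 4

The upper bounds use the following consequences of the definition of $G_j$ and of $\mu_j\in[0,1]$:
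$$u_{i^*}(n)\ge\mu_{i^*}\ \ (n\ge G_{i^*}),\qquad u_i(n)\le\mu_i+\frac{B_i}n+2n^{-1/4}\ \ (n\ge G_i).\tag{2}$$

### C.1 Proofs of Theorems 4.1 and 4.3

Let $L=\ln T$, with $T$ large. Let $\mathcal G$ be the event that $G_j\le L/2$ for all $j$. By Fact A.2, $\mathbb P(\mathcal G^c)=o(L^{-5})$.

For $i\ne i^*$ put $n_i=n_i(T)-1$, and call $i$ *heavy* if $n_i\ge T/L^5$. Consider the last pull of a heavy arm $i$ up to round $T$. At that moment $i$ has count $n_i$, arm $i^*$ has some count $n'\in[1,T]$, and $s_i(n_i)\ge s_{i^*}(n')$.

Under both rules, $A(n')\ge A(n_i)-1$. For Log\*-Greedy this holds because $u$ takes values in $[0,1]$. For the tiered rule, the tier of $i$ is at least that of $i^*$, so
$$u_i(n_i)-2A(n_i)>u_{i^*}(n')-2A(n')-1,$$
which gives the same conclusion. Hence $n'\ge\ln n_i\ge L/2$. On $\mathcal G$, (2) now yields
$$u_{i^*}(n')\ge\mu_{i^*},\qquad n_i\Delta_i\le B_i+2T^{3/4}+n_iD_i,\quad\text{where }D_i=(\mu_{i^*}-u_i(n_i))_+.$$
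The event $\mathcal G^c$, the arms that are not heavy, the last pulls, and the terms $2T^{3/4}$ together contribute $O(T/L^5)$ to the regret. This is $o(T/\Pi(T)^2)$ by Fact A.1(2). Therefore
$$\mathbb E[R(T)]\le B+\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\text{ heavy}}n_iD_i\Big]+o\Big(\frac T{\Pi(T)^2}\Big).\tag{3}$$
Put $p_i=n_i/T$ and $\gamma=1/\Pi(T/L^5)$. By Fact A.1, $\gamma=(1+o(1))/\Pi(T)$, and every heavy arm satisfies
$$A(T)-A(n_i)\le\gamma\ln(1/p_i).\tag{4}$$

**Log\*-Greedy.** On $\mathcal G$ we have $u_i(n_i)-A(n_i)\ge\mu_{i^*}-A(T)$, so $D_i\le\gamma\ln(1/p_i)$. There are at most $K-1$ heavy arms, and their $p_i$ sum to at most one. They extend to a distribution on $K$ points, whose entropy is at most $\ln K$. Thus $\sum n_iD_i\le\gamma T\ln K$, and (3) proves Theorem 4.1.

**The tiered rule.** Let $v=\mu_{i^*}-2A(T)+U$ and $W=\lfloor v\rfloor+1-v$. Then $W$ is uniform on $(0,1]$.

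Work on $\mathcal G$, and suppose $D_i>0$. Then $u_i(n_i)<u_{i^*}(n')$, so $i$ must have been in a strictly higher tier than $i^*$. The tier of $i^*$ was at least $\lfloor v\rfloor$. Hence
$$u_i(n_i)-2A(n_i)+U\ge\lfloor v\rfloor+1=v+W.$$
Together with (4), this shows that every heavy arm has $D_i\le(2\gamma\ln(1/p_i)-W)_+$.

For $x\ge0$, set $y=\max\{x,\ln K\}$. Since $\max_{p>0}p(\ln(1/p)-y)=e^{-y-1}$,
$$\sum_{i\text{ heavy}}p_i\big(\ln(1/p_i)-x\big)_+\le(y-x)+Ke^{-y-1}=:\varphi(x).$$
The function $\varphi$ is deterministic, and
$$\int_0^\infty\varphi(x)\,dx=\frac{\ln^2K}2+\frac{1+\ln K}e\le\frac{(1+\ln K)^2}2.$$
The expectation in (3) is therefore at most
$$2\gamma T\,\mathbb E\Big[\varphi\Big(\frac W{2\gamma}\Big)\Big]\le4\gamma^2T\int_0^\infty\varphi(x)\,dx\le2(1+\ln K)^2\gamma^2T.$$
This proves Theorem 4.3. ∎

### C.2 Proof of Theorem 4.2

Let $n=n_i(T)-1$ and $C_0=(2/(z-\mu_i-\varepsilon))^4$. Suppose $n\ge\max\{B_i/\varepsilon,G_i,C_0\}$. Then $u_i(n)\le z$ by (2). Let $n'\in[1,T]$ be the count of $i^*$ at the last pull of $i$. Comparing scores gives
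$$A(n)\le A(n')+F(z)-F(u_{i^*}(n')).$$
If $n'\ge G_{i^*}$, the right side is at most $A(T)-a$. Otherwise it is at most $A(G_{i^*})+F(z)\le A(G_{i^*})+1-a$. So in all cases
$$n_i(T)\le\max\{B_i/\varepsilon,\ \ln^{[a]}T\}+1+C_0+G_i+\exp^{[1-a]}G_{i^*}.$$
By Fact A.1(3), $\exp^{[1-a]}g=\exp(\ln^{[a]}g)\le\exp(g^{1/4})$ for large $g$. By Fact A.2, the last two terms therefore have expectations bounded in terms of $\sigma$ and $a$. ∎

### C.3 Proof of Lemma 4.6

We begin with bounds for the two ends of a chain. The second uses a change of measure in the manner of Lai and Robbins (1985).

**Lemma C.1.** *Let the principal be IIA, and let $0<y<1$.*

1. *We have $q(y,n_0)\le\bar R(2n_0;0,y)/(yn_0)$.*
2. *Let $\nu=\nu_c(x,y)$ with $x<y$, and obtain $\nu'$ by raising the mean of arm 1 to $1$. For $T\ge2n_0$,*
$$\mathbb P(N_c^y\ge T)^2\le\mathbb P_\nu(n_1(T)<n_0)^2\le\frac{2e^{n_0}\,\mathbb E_{\nu'}[R(T)]}{(1-y)T}.$$

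*Proof.* For part 1, run $\nu_b(0,y)$ for $2n_0$ rounds. If $N_b^y<n_0$, then either $b$ has fewer than $n_0$ pulls or arm 1 has at least $n_0$ pulls. In both cases the regret is at least $yn_0$.

For part 2, if arm 1 receives its $n_0$-th pull by round $T$, then $N_c^y<T$. This gives the first inequality. The event $E=\{n_1(T)<n_0\}$ is determined by the coins, the other stacks, and the first $n_0$ rewards of arm 1. The likelihood ratio of these $n_0$ rewards under $\nu$ against $\nu'$ has second moment $e^{n_0}$ under $\nu'$. By Cauchy–Schwarz, $\mathbb P_\nu(E)^2\le e^{n_0}\mathbb P_{\nu'}(E)$. Finally, on $E$ the regret under $\nu'$ is at least $(1-y)T/2$. ∎

*Proof of Lemma 4.6.* Fix $c\ge2$ and run $\nu_c(x,y)$. For $b\notin\{1,c\}$, let $E_b$ be the event that $O_{bc}$ has an initial segment with at least $n'$ entries $b$ and fewer than $n$ entries $c$.

Consider the first $2n$ rounds. If $c$ has fewer than $n$ pulls, the other arms have more than $n\ge Kn'$ pulls in total. Otherwise, each $b$ for which $E_b$ holds has at least $n'$ pulls. In both cases the regret is at least $(y-x)n'\sum_b\mathbf 1_{E_b}$. Hence
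$$\frac1{K-2}\sum_{b\notin\{1,c\}}\mathbb P(E_b)\le\epsilon.\tag{5}$$

Letting $T\to\infty$ in Lemma C.1(2) shows that arm 1 almost surely receives an $n_0$-th pull. At that moment, arms $b$ and $c$ have exactly $N_b^x$ and $N_c^y$ pulls. So, up to a null set,
$$\{N_b^x\ge n',\ N_c^y<n\}\subseteq E_b.\tag{6}$$
It follows that $\mathbb P(N_c^y<n)\le q(x,n')+\mathbb P(E_b)$. Averaging over $b$ with (5), and maximizing over $c$, proves the first claim.

Without a public coin, $N_b^x$ and $N_c^y$ are independent given $Z_1$. The event $E_b$ depends only on $Z_b$ and $Z_c$, so it is independent of $Z_1$. Conditioning (6) on $Z_1$ gives, almost surely,
$$(1-Q(x,n'))\,\mathbb P(N_c^y<n\mid Z_1)\le\mathbb P(E_b).$$
Averaging over $b$ and maximizing over $c$ proves the second claim. ∎

### C.4 Proof of Theorem 4.4

Suppose for contradiction that
$$R^*(T)\le\frac T{400}\Big(\frac{\ln K}{\Pi(T)}\Big)^k\quad\text{for all large }T.$$
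In particular, the regret is $o(T)$ on every honest Gaussian instance. All limits below are taken as $n_0\to\infty$.

Put $n_l=K^ln_0$ and $\delta_l=A(n_l)-A(n_{l-1})$. By Fact A.1(1),
$$\frac{\ln K}{\Pi(2n_l)}\le\delta_l\le\frac{\ln K}{\Pi(n_0)}.$$
Let $m$ be the least integer with $\delta_1+\dots+\delta_m\ge3$. For large $n_0$ this sum is at most $4$. Define the chain
$$x_l=\tfrac14+\tfrac18(\delta_1+\dots+\delta_l)\in[\tfrac14,\tfrac34],\qquad 0\le l\le m.$$
Apply Lemma 4.6 with $(x,y,n',n)=(x_{l-1},x_l,n_{l-1},n_l)$. Its error is
$$\epsilon_l\le\frac{(2n_l/400)\,\delta_l^k}{(K-2)(\delta_l/8)\,n_{l-1}}=\frac{16K}{400(K-2)}\,\delta_l^{k-1}\le0.12\,\delta_l^{k-1}.$$

At the bottom of the chain, Lemma C.1(1) gives $q(x_0,n_0)\to0$. At the top, $A(n_m)\ge A(n_0)+3$ implies $e^{n_0}\le\ln\ln n_m$. So Lemma C.1(2) gives
$$\mathbb P(N_2^{x_m}\ge n_m)^2\le\frac{8e^{n_0}R^*(n_m)}{n_m}=O\Big(\frac{\ln\ln n_m}{\ln n_m}\Big)\to0.\tag{7}$$

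**The case $k=2$.** Summing the errors gives $q(x_m,n_m)\le0.48+o(1)$. Thus $\mathbb P(N_2^{x_m}\ge n_m)\ge1/2$ for large $n_0$, contradicting (7).

**The case $k=1$, without a public coin.** We have $\mathbb E[Q(x_0,n_0)]\le Kq(x_0,n_0)\to0$. By Markov's inequality and (7), for large $n_0$ the following both hold with positive probability:
$$Q(x_0,n_0)\le\tfrac12,\qquad\mathbb P(N_2^{x_m}\ge n_m\mid Z_1)<\tfrac12.$$
By Lemma 4.6, almost surely, $Q(x_{l-1},n_{l-1})\le1/2$ implies $Q(x_l,n_l)\le2\epsilon_l\le0.24$. By induction, the first displayed condition gives $Q(x_m,n_m)\le1/2$. This contradicts the second. ∎

### C.5 Proof of Theorem 4.5

**Sufficiency.** Assume (1). Let $F(y)$ be the supremum of $\sum_l a(x_{l-1},x_l)$ over all chains in $[0,y]$, where a chain of one point has sum zero. Then $F$ is nondecreasing with values in $[0,1]$. Extending a chain in $[0,z]$ by the points $z$ and $y$ shows that $F(y)-F(z)\ge a(z,y)$ for $z<y$.

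Take an honest instance whose two largest means are $x<y$, and let $0<a'<a(x,y)$. By continuity, some $z\in(x,y)$ has $a(z,y)>a'$. Theorem 4.2, applied with this $z$ to each suboptimal arm, shows that the $F$-rule has expected regret $O(\ln^{[a']}T)$.

**Necessity.** Suppose that $a$ is attained and that some chain violates (1). By continuity we may assume $0<x_0<\dots<x_m<1$. Since $a>0$, Fact A.1(3) shows that the expected regret is $O(\sqrt T)$ on each honest Gaussian instance. In particular, Lemma 4.6 applies.

Choose $0<a_l<a_l'<a(x_{l-1},x_l)$ with $\sum_la_l=1+\eta$ for some $\eta>0$. Set $n_l=\lceil\exp^{[a_l]}n_{l-1}\rceil$, and let $n_0\to\infty$. By Fact A.1, eventually $n_l\ge Kn_{l-1}$, and
$$A(2n_l)=A(n_{l-1})+a_l+o(1).$$
Only finitely many fixed instances are involved, so
$$\bar R(2n_l;x_{l-1},x_l)=O\big(\ln^{[a_l']}(2n_l)\big)=O\big(\ln^{[(a_l'-a_l)/2]}n_{l-1}\big)=o(n_{l-1}).$$
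Thus each of the $m$ errors in Lemma 4.6 tends to zero. Also $q(x_0,n_0)\to0$ by Lemma C.1(1). It follows that $\mathbb P(N_2^{x_m}\ge n_m)\to1$.

On the other hand, $A(n_m)\ge A(n_0)+1+\eta$. Hence $\ln n_m\ge\exp^{[\eta]}n_0\ge n_0^2$ for large $n_0$. Lemma C.1(2) then gives
$$\mathbb P(N_2^{x_m}\ge n_m)^2=O\big(e^{n_0}n_m^{-1/2}\big)\to0,$$
a contradiction. ∎
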